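\documentclass[twoside,english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\TT}{\mathbb{T}^{d}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\zz}{\langle z\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{Tr}

\begin{document}
\title{\textbf{Classical solutions and gridlock for first-order extended mean field games with congestion and measure data}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

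\begin{abstract}
We determine, up to logarithmic factors, which initial measures give rise to classical solutions for a class of local, first-order extended mean field games on the torus, in any dimension $d$. The systems are strictly elliptic and scale invariant. They have a logarithmic coupling, a congestion of power type, and a terminal cost that increases from $-\infty$ to $+\infty$ with the density. If $\gamma$ is the growth of the Hamiltonian and $\alpha$ is the congestion exponent, the critical dimension is $d-\gamma/\alpha$. A measure that is uniformly slightly more diffuse than this becomes instantly smooth and positive, and determines a unique classical solution with bounded value function. A slightly more concentrated measure admits no classical solution. For terminal costs of logarithmic growth, we also add to a diffuse measure some mass on a compact set of subcritical dimension. In the limit of mollified data, this mass never moves and has no effect on the other players.
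\end{abstract}

\noindent\textit{\small MSC: 35Q89, 35B65, 35J66, 35J70, 35R06.}

\noindent\textit{\small Keywords: congestion; measure data; quasilinear elliptic equations; oblique derivative problems; De Giorgi method; Ishii--Lions method.}

\tableofcontents

\section{Introduction}

The subject of this paper is the extended mean field games (MFG) system
\begin{equation}\tag{EMFG}\label{emfg}
\begin{cases}
-u_{t}+H(x,D_{x}u,m)=0 & \text{in }Q_{T}=\TT\times(0,T),\\
m_{t}-\dv(B(x,D_{x}u,m))=0 & \text{in }Q_{T},\\
m(\cdot,0)=\mu,\quad u(x,T)=g(x,m(x,T)) & x\in\TT,
\end{cases}
\end{equation}
where $\mu$ is a finite, non-negative, non-zero measure. We ask for which $\mu$ there is a \emph{classical solution}. By this we mean a pair $(u,m)$ that is smooth on $\TT\times(0,T]$, with $m>0$, that satisfies the two equations and the terminal condition, and for which $m(\cdot,t)\rightharpoonup\mu$ as $t\to0$. We work with
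\begin{equation}\label{structure}
H=h(x,m^{-a}p)-\log m,\qquad B=m^{1-a}\,b(x,m^{-a}p),\qquad 0<a<1,
\end{equation}
where $h(x,z)$ grows like $|z|^{\gamma}$ and $b(x,z)$ like $|z|^{\gamma-1}$, for some $\gamma>1$. The congestion exponent is $\alpha=a\gamma$, and we set
\[
q=\frac1a=\frac{\gamma}{\alpha}>1 .
\]
The basic example, with $V$ smooth, is
\begin{equation}\label{model}
\begin{cases}
-u_{t}+\vartheta\dfrac{|D_{x}u|^{2}}{2m^{\alpha}}=\log m+V(x),\\[6pt]
m_{t}-\dv(m^{1-\alpha}D_{x}u)=0,
\end{cases}
\qquad(\vartheta-1)^{2}<\alpha(2-\alpha).
\end{equation}
For $\vartheta=1$ and $0<\alpha<2$, this is the MFG with congestion of Lions \cite{Lions}. For $\vartheta=1-\alpha$ and $0<\alpha<1$, it is a mean field type control problem as in \cite{AL}.

MFG originate in the works of Lasry and Lions \cite{LL} and of Huang, Malham\'e and Caines \cite{HMC}. The extended system and its uniqueness condition are due to Lions and Souganidis \cite{LS}. Lions observed in \cite{Lions} that first-order MFG can be rewritten as one elliptic equation in space-time. Building on this, Mu\~noz \cite{Mu1,Mu2} obtained classical solutions when $\mu$ has a smooth, strictly positive density and $H\to+\infty$ as $m\to0$. The paper \cite{Mu2} covers extended systems with congestion, and it is our starting point. Among the questions it raises are whether the initial density may vanish on a set of positive measure, and whether instant regularization can hold for $d>1$.

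For $d=1$, Mimikos-Stamatopoulos and Mu\~noz \cite{MM} proved instant regularization for bounded initial densities with an integrable negative power. Still for $d=1$, and without congestion, Cardaliaguet, Mu\~noz and Porretta obtained smooth positive solutions from compactly supported continuous densities when the coupling is logarithmic \cite{CMP}. They also studied a Dirac initial mass for power couplings \cite{CMP2}. In higher dimensions, interior upper bounds on the density are known for separated Hamiltonians \cite{LaSa,Por}. Weak solutions have been constructed for viscous MFG with congestion \cite{AP}, and for first-order systems with non-separated Hamiltonians of power growth and continuous initial densities \cite{GU}.

Our main result answers both questions of \cite{Mu2} for the systems \eqref{structure}. It also shows that congestion puts a limit on the regularizing effect, and it locates that limit. The assumptions (H), (B), (E) and (G) are stated in Section \ref{sec:ass}. The first two are growth conditions, (E) is a strict form of the uniqueness condition, and (G) says that $g$ increases in $m$ from $-\infty$ to $+\infty$. We write $\cB_{r}(x)$ for a ball.

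\begin{thm}\label{thm:main}
Assume \textup{(H), (B), (E)} and \textup{(G)}.
\begin{enumerate}
\item[(i)] Suppose that, for some $K>0$ and $N>3q$,
\begin{equation}\label{suff}
\mu(\cB_{r}(x))\leq K\,r^{d-q}\,|\log r|^{-N}\qquad\text{for all }x\in\TT,\ 0<r\le\tfrac12 .
\end{equation}
Then \eqref{emfg} has exactly one classical solution with $u$ bounded. It satisfies $|u|+t|u_{t}|\leq C$ and $m\geq e^{-C/t}$.
\item[(ii)] Suppose that \eqref{emfg} has a classical solution, bounded or not. Then, for some $C>0$,
\begin{equation}\label{nec}
\mu(\cB_{r}(x))\leq C\,r^{d-q}\,|\log r|^{q}\qquad\text{for all }x\in\TT,\ 0<r\le\tfrac12 .
\end{equation}
If, in addition, $q=d\geq\gamma$, then $\mu$ has no atoms.
\end{enumerate}
\end{thm}

Condition \eqref{suff} holds for every bounded density, however large its zero set, and it allows many singular measures. By Frostman's lemma, every compact set of Hausdorff dimension greater than $d-q$ carries a probability measure that is smoothed instantly. By \eqref{nec}, no set of dimension less than $d-q$ does. When $q>d$ there is no restriction at all.

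\begin{cor}\label{cor}
Assume \textup{(H), (B), (E)} and \textup{(G)}. If $\alpha<\gamma/d$, then \eqref{emfg} has exactly one classical solution for every probability measure $\mu$. For each $\tau>0$, the solution depends continuously on $\mu$, from the weak topology to $C^{\infty}(\TT\times[\tau,T])$. The model \eqref{model}, with a terminal cost satisfying \textup{(G)}, has a classical solution for every probability measure if and only if $\alpha<2/d$.
\end{cor}

The next result describes what happens to the players when \eqref{nec} fails because of a low-dimensional concentration. Let $\eta_{r}$ be a standard mollifier supported in $\overline{\cB_{r}}(0)$.

\begin{thm}\label{thm:grid}
Assume \textup{(H), (B), (E), (G)} and $|g(x,m)|\leq C_{0}(1+|\log m|)$. Let $\mu=\mu_{1}+\mu_{2}$, where $\mu_{1}\ge0$ satisfies \eqref{suff} and $\mu_{2}\ge0$ is supported on a compact set of Hausdorff dimension less than $d-q$. Let $(u_{n},m_{n})$ be the solution of Theorem \ref{thm:main}(i) with initial datum $\eta_{1/n}*\mu$. Then
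\[
m_{n}(\cdot,t)\rightharpoonup m(\cdot,t)\,dx+\mu_{2}\qquad\text{for every }t\in(0,T],
\]
where $m$ is the density of the solution with initial datum $\mu_{1}$, and $m=0$ if $\mu_{1}=0$.
\end{thm}

Thus $\mu_{2}$ is in permanent gridlock, although the cost of staying in place tends to infinity. For example, take \eqref{model} with $d=3$, $\vartheta=1$ and $g=\log m$. A crowd on a point disperses at once if $\alpha<2/3$ and is frozen if $\alpha>2/3$. For a crowd spread uniformly on a smooth closed curve, the threshold is $\alpha=1$. A crowd spread uniformly on a smooth closed surface disperses for every $\alpha<2$. The uniqueness condition does not see these thresholds.

The closest analogue is the fast diffusion equation $m_{t}=\Delta m^{1-\alpha}$. There, Dirac masses do not diffuse when $\alpha\geq2/d$, by Brezis and Friedman \cite{BF}, and Pierre \cite{Pierre} characterized the admissible measures by a capacity with critical dimension $d-2/\alpha$. Singular measures are also a known issue for transport distances with mobility $m^{1-\alpha}$ \cite{DNS,CCN}. In contrast with these problems, \eqref{emfg} is not a forward evolution and is in general not variational.

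We now outline the proof. The elliptic equation for $u$ is far from uniformly elliptic, since the ratio of its eigenvalues can be exponential in $u_{t}$. The a priori estimate has three ingredients.
\begin{itemize}
\item We bound $u$ from above by De Giorgi's method. The energy of the solution is compared with that of a flow which spreads $\mu$ as quickly as congestion permits. This is where \eqref{suff} enters.
\item The systems \eqref{structure} are invariant under a rescaling of time and mass that leaves $x$ fixed. Consequently, $tu_{t}-u+qt$ obeys a maximum principle, and this controls $u_{t}$. The idea of using homogeneity in this way comes from B\'enilan and Crandall \cite{BC}.
\item We bound $D_{x}u$ by the doubling method of Ishii and Lions \cite{IL}, in place of the Bernstein method of \cite{Mu2}. This needs only a lower bound on $u_{t}$, and it can be localized in time.
\end{itemize}
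For uniqueness, the difficulty is that $u$ is not known to be continuous at $t=0$. We overcome it by pairing each solution with time shifts and time reflections of the other. The negative results rest on the exponential integrability of $u$ and on weighted energy estimates in the spirit of Boccardo and Gallou\"et \cite{BG}. The capacitary cut-off used for Theorem \ref{thm:grid} is borrowed from the theory of elliptic equations with measure data, see \cite{OP}.

\begin{rem}
We keep the coercivity assumption of \cite{Mu2}, in the form of the term $-\log m$, and we use the exact scaling of \eqref{structure}. Other couplings, and congestion terms of the form $(m+\mathrm{const})^{-\alpha}$, are not covered. We do not close the logarithmic gap between \eqref{suff} and \eqref{nec}. When $q\leq d$, uniqueness is proved only among solutions with $u$ bounded.
\end{rem}

\subsection*{Notation}

We write $Du=(D_{x}u,u_{t})$, $u(t)=u(\cdot,t)$, $\zz=(1+|z|^{2})^{1/2}$ and $s^{\pm}=\max(\pm s,0)$. Integrals without a domain are taken over $\TT$ or $Q_{T}$. Functions and measures on $\TT$ are identified with periodic ones on $\RR^{d}$. The letters $C$ and $c$ denote large and small positive constants that may change from line to line.

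\section{Assumptions}\label{sec:ass}

We fix $C_{0}\geq1$, $\gamma>1$ and $a\in(0,1)$. The functions $H$ and $B$ are given by \eqref{structure}, with $h$ and $b$ smooth on $\TT\times\RR^{d}$. We set
\[
L=b\cdot z-h,\qquad\chi=1+a\,z\cdot D_{z}h,\qquad\beta=(1-a)b-a(z\cdot D_{z})b .
\]
With $z=m^{-a}p$, one then has
\[
-mH_{m}=\chi,\qquad D_{p}H=m^{-a}D_{z}h,\qquad B_{m}=m^{-a}\beta,\qquad D_{p}B=m^{1-2a}D_{z}b.
\]
\begin{itemize}
\item[(H)] (Assumptions on $H$) $h\geq C_{0}^{-1}\zz^{\gamma}-C_{0}$, and $|D_{x}^{i}D_{z}^{j}h|\leq C_{0}\zz^{\gamma-j}$ for $i+j\leq2$.
\item[(B)] (Assumptions on $B$) $L\geq C_{0}^{-1}\zz^{\gamma}-C_{0}$, and $|D_{x}^{i}D_{z}^{j}b|\leq C_{0}\zz^{\gamma-1-j}$ for $i+j\leq2$.
\item[(E)] (Strict ellipticity) For all $(y,\xi)\in\RR\times\RR^{d}$,
\[
\chi y^{2}+y\,(\beta-D_{z}h)\cdot\xi+\xi\cdot D_{z}b\,\xi\geq C_{0}^{-1}\big(\zz^{\gamma}y^{2}+\zz^{\gamma-2}|\xi|^{2}\big).
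\]
\item[(G)] (Assumptions on $g$) The function $g$ is smooth on $\TT\times(0,\infty)$ and $g_{m}>0$. Uniformly in $x$, $g\to-\infty$ as $m\to0$ and $g\to+\infty$ as $m\to\infty$.
\end{itemize}
These assumptions are in force from now on. For $N>3q$, we denote by $\cF(K,N)$ the set of measures that satisfy \eqref{suff} and $K^{-1}\leq\mu(\TT)\leq K$.

\begin{rem}
Condition (E) is a quantitative form of the condition $-4H_{m}D_{p}B>(B_{m}-D_{p}H)^{\otimes2}$ of \cite{LS}. For \eqref{model}, we have $\gamma=2$, $h=\vartheta|z|^{2}/2-V$ and $b=z$. Thus $\chi=1+a\vartheta|z|^{2}$ and $\beta-D_{z}h=(1-2a-\vartheta)z$. Condition (E) holds when $(1-2a-\vartheta)^{2}<4a\vartheta$, which is the inequality in \eqref{model}. That inequality forces $0<\vartheta<2$, so (H) and (B) hold as well.
\end{rem}

\section{A priori estimates and classical solutions}

A \emph{regular solution on $[t_{0},T]$} is a pair $(u,m)$, smooth on $\TT\times[t_{0},T]$ and with $m>0$, that satisfies the two equations and the terminal condition of \eqref{emfg}. No initial condition is prescribed. Along a solution, we write
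\[
z=m^{-a}D_{x}u,\qquad S=\zz^{\gamma}\geq1,\qquad\cE=m(S+\log^{+}m).
\]

\subsection{The quasilinear equation and its scaling}

By (E) and (H), $cS\leq\chi\leq CS$. Hence, for every $(x,p,s)$, the equation $H(x,p,e^{\ell})=s$ has a unique solution $\ell=\ell(x,p,s)$. This function is smooth, and
\begin{equation}\label{ell}
|D_{x}\ell|\leq C,\qquad-CS^{-1}\leq\ell_{s}<0 .
\end{equation}
The next lemma is the reduction of \cite{Lions,Mu2}, in a form suited to \eqref{structure}.

\begin{lem}\label{lem:Q}
A smooth pair $(u,m)$ satisfies the two equations of \eqref{emfg} if and only if $\log m=\ell(x,Du)$ and
\begin{equation}\tag{Q}\label{Q}
\tr(AD^{2}u)+F=0,\qquad A=(-v,1)\otimes(-v,1)+\begin{pmatrix}\Sigma^{2}&0\\0&0\end{pmatrix}.
\end{equation}
Here $v$, $F$ and the positive symmetric matrix $\Sigma$ are functions of $(x,p,\ell)$. With $\Lambda=m^{-a}\zz^{\gamma-1}$, they satisfy
\begin{equation}\label{coef}
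\begin{gathered}
c\Lambda I\leq\Sigma\leq C\Lambda I,\qquad|F|\leq C\Lambda S,\qquad|D_{(x,\ell)}v|+|D_{(x,\ell)}\Sigma|\leq C\Lambda,\\
|\partial_{\ell}\log S|+|\partial_{\ell}\log\Lambda|\leq C .
\end{gathered}
\end{equation}
\end{lem}

\begin{proof}
Differentiating $u_{t}=H$ gives
\[
\chi\,\partial_{t}\log m=m^{-a}D_{z}h\cdot D_{x}u_{t}-u_{tt},\qquad
\chi D_{x}\log m=D_{x}h+m^{-a}D_{xx}^{2}u\,D_{z}h-D_{x}u_{t}.
\]
The continuity equation, divided by $m$, reads
\[
\partial_{t}\log m=m^{-a}\dv_{x}b+m^{-2a}\tr(D_{z}b\,D_{xx}^{2}u)+m^{-a}\beta\cdot D_{x}\log m.
\]
Substituting, we obtain \eqref{Q} with
\begin{gather*}
v=\tfrac12m^{-a}(\beta+D_{z}h),\qquad F=m^{-a}(\chi\dv_{x}b+\beta\cdot D_{x}h),\\
|\Sigma\xi|^{2}=m^{-2a}\Big(\chi\,\xi\cdot D_{z}b\,\xi-\tfrac14((\beta-D_{z}h)\cdot\xi)^{2}\Big).
\end{gather*}
Minimizing the left side of (E) over $y$ gives $\Sigma\geq c\Lambda I$. For fixed $p$ we have $\partial_{\ell}z=-az$, so the other bounds follow from (H) and (B). For the derivatives of $\Sigma$, we use $|D_{(x,\ell)}\Sigma^{2}|\leq C\Lambda^{2}$ together with $\Sigma\geq c\Lambda I$.
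\end{proof}

For two states $(p_{1},m_{1})$ and $(p_{2},m_{2})$ at the same point $x$, we define
\begin{equation}\label{D}
\cD=(B_{1}-B_{2})\cdot(p_{1}-p_{2})-(H_{1}-H_{2})(m_{1}-m_{2}).
\end{equation}
This is the integral, along the segment joining the two states, of $m$ times the quadratic form in (E), evaluated at $y=(m_{1}-m_{2})/m$ and $\xi=m^{-a}(p_{1}-p_{2})$. Hence $\cD\geq0$. Moreover, if one state lies in a compact subset of $\RR^{d}\times(0,\infty)$ and $\cD\to0$, then the distance between the states tends to $0$.

\begin{lem}\label{lem:w}
Let $(u,m)$ be a regular solution on $[t_{0},T]$, and set
\[
w=(t-t_{0})u_{t}-u+q(t-t_{0}).
\]
Then $u_{t}$ and $w$ attain their extrema on $\{t=t_{0}\}\cup\{t=T\}$, and $w$ attains its maximum at $t=T$.
\end{lem}

\begin{proof}
We may take $t_{0}=0$. For $\lambda>0$, let
\[
u^{\lambda}(x,t)=\lambda^{-1}u(x,\lambda t)+qt\log\lambda,\qquad m^{\lambda}(x,t)=\lambda^{-q}m(x,\lambda t).
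\]
This change leaves $z$ invariant and multiplies both $m_{t}$ and $B$ by $\lambda^{1-q}$. So $(u^{\lambda},m^{\lambda})$ solves the two equations. It follows that $w=\partial_{\lambda}u^{\lambda}|_{\lambda=1}$ solves the linearization of \eqref{Q}, and so does $u_{t}$. The linearized equation is elliptic and has no zeroth order term, so the maximum principle applies. Finally, $w_{t}(0)=q>0$, which excludes a maximum of $w$ at $t=0$.
\end{proof}

We close this subsection with the basic energy relations. Set $P=B\cdot D_{x}u-mu_{t}=m(L+\log m)$. For $\Phi$ locally Lipschitz and $\psi=\psi(x)$ Lipschitz, the continuity equation gives
\begin{equation}\label{energy}
\frac{d}{dt}\int\Phi(u)m\psi=-\int\Phi'(u)P\psi-\int\Phi(u)B\cdot D_{x}\psi .
\end{equation}
By (H) and (B),
\begin{equation}\label{point}
P\geq c\cE-C,\qquad|B|\leq Cm^{1-a}S^{1-1/\gamma},\qquad C_{0}^{-1}S\leq u_{t}+C_{0}+\log m .
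\end{equation}
We also have $|Du|\leq C(S+|\log m|+\cE)$ and $2\log^{+}m\leq\frac{\delta}{2}\cE+C_{\delta}$. Therefore, for every $\delta>0$,
\begin{equation}\label{BV}
u_{t}+\delta\cE\geq c_{\delta}|Du|-C_{\delta}.
\end{equation}

\subsection{Estimates for the solution and the terminal density}

In this subsection, $(u,m)$ is a regular solution on $[0,T]$ with $m(0)\in\cF(K,N)$. The constants depend only on $K$, $N$, $T$, $g$, $d$, $a$, $\gamma$ and $C_{0}$. They are uniform for $T$ in compact subsets of $(0,\infty)$. We set
\[
\sigma=\frac{1}{aN-1}\in\Big(0,\frac12\Big).
\]
We first construct the flow with which the solution will be compared.

\begin{lem}\label{lem:flow}
There is a smooth $\varrho>0$ on $\overline{Q_{T}}$, with constant mass, such that $\varrho(0)=m(0)$, $\varrho\leq C\exp(qt^{-\sigma})$, and $\varrho\geq c$ for $t\geq T/4$. Moreover, if $\tilde\varrho$ is either $\varrho$ or $1+\varrho$, $\Phi$ is Lipschitz and non-decreasing, and $\delta>0$, then
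\begin{equation}\label{flow}
\frac{d}{dt}\int\Phi(u)\tilde\varrho\geq-\int\Phi'(u)\big(\delta\cE+C_{\delta}t^{-\sigma}\tilde\varrho\big).
\end{equation}
\end{lem}

\begin{proof}
Let $r(t)=R\exp(-t^{-\sigma})$, with $R$ chosen so that $r(T/4)=2\sqrt{d}$. Let $\eta$ be a mollifier that is positive in the open unit ball and vanishes outside it. Set
\[
\varrho(x,t)=\int_{\RR^{d}}\eta(y)\,m(x-r(t)y,0)\,dy,\qquad J(x,t)=-r'(t)\int_{\RR^{d}}y\,\eta(y)\,m(x-r(t)y,0)\,dy .
\]
Then $\varrho_{t}=\dv J$ and $|J|\leq r'\varrho$. The lower bound on the mass gives $\varrho\geq c$ for $t\geq T/4$, and \eqref{suff} gives $\varrho\leq Cr^{-q}t^{\sigma N}$. Since $r'=\sigma t^{-\sigma-1}r$ and $\sigma aN=\sigma+1$, we have $r'\varrho^{a}\leq C$. Hence $|J|\leq C\tilde\varrho^{\,1-a}$.

The left side of \eqref{flow} equals $\int\Phi'(u)(\tilde\varrho u_{t}-J\cdot D_{x}u)$. By Young's inequality,
\[
|J||D_{x}u|\leq C\tilde\varrho^{\,1-a}m^{a}|z|\leq(\delta m+C_{\delta}\tilde\varrho)|z|,\qquad
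\tilde\varrho\log m\leq\delta m+\tilde\varrho\log(\tilde\varrho/\delta).
\]
Since $\gamma>1$, the function $C_{\delta}|z|-h$ is bounded above. Using $u_{t}=h-\log m$, we get
\[
\tilde\varrho u_{t}-J\cdot D_{x}u\geq-2\delta\cE-C_{\delta}\tilde\varrho\log(2+\tilde\varrho).
\]
As $\log(2+\tilde\varrho)\leq Ct^{-\sigma}$, this proves \eqref{flow}.
\end{proof}

\begin{lem}\label{lem:upper}
We have $u\leq C$ in $\overline{Q_{T}}$, and $m(T)\leq C$.
\end{lem}

\begin{proof}
Let $\nu$ be the measure $t^{-\sigma}(1+\varrho)\,dx\,dt$. Its total mass is at most some $V_{0}\leq C$. For $k\in\RR$, put $U=(u-k)^{+}$ and $V(k)=\nu(\{u>k\})$. By (G), there is $k_{0}\leq C$ such that $m(T)\geq2(1+\varrho(T))$ wherever $u(T)>k_{0}$. Let $k\geq k_{0}$. From \eqref{energy}, \eqref{point} and \eqref{flow},
\begin{align*}
\int U(T)m(T)+c\iint_{\{u>k\}}\cE&\leq\int U(0)m(0)+CV(k),\\
\int U(t)(1+\varrho(t))&\leq\frac12\int U(T)m(T)+\delta\iint_{\{u>k\}}\cE+C_{\delta}V(k),\qquad0\le t\le T.
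\end{align*}
We insert the second inequality, with $t=0$ and $\delta=c/2$, into the first. This bounds the left side of the first inequality by $CV(k)$. Using the second one again,
\begin{equation}\label{DG1}
\sup_{t}\int U(t)(1+\varrho(t))+\iint_{\{u>k\}}\cE\leq CV(k).
\end{equation}
Since $\iint_{\{u>k\}}u_{t}\leq\int U(T)$, \eqref{BV} now gives $\|U\|_{W^{1,1}(Q_{T})}\leq CV(k)$. By the inequalities of Sobolev and H\"older,
\[
\iint U\leq CV(k)^{1+\frac{1}{d+1}} .
\]
We use \eqref{DG1} for $t<\tau$, and this last bound for $t>\tau$. For any $\tau\in(0,T]$, we find
\[
\int U\,d\nu\leq C\tau^{1-\sigma}V(k)+C\exp\big((q+1)\tau^{-\sigma}\big)V(k)^{1+\frac{1}{d+1}} .
\]
If $V(k)$ is small, we choose $\tau^{-\sigma}=|\log V(k)|/(2(q+1)(d+1))$. Otherwise we choose $\tau=T$. Whenever $V(k)>0$, this yields
\[
\int(u-k)^{+}d\nu\leq C_{1}V(k)\Big(\log_{2}\frac{2V_{0}}{V(k)}\Big)^{-\theta},\qquad\theta=\frac{1-\sigma}{\sigma}>1 .
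\]
Define $k_{j+1}=k_{j}+2C_{1}(j+1)^{-\theta}$. By Chebyshev's inequality and induction, $V(k_{j})\leq2^{-j}V_{0}$. Since $\theta>1$, the sequence $k_{j}$ is bounded by a constant $C$, and so $u\leq C$. The bound on $m(T)$ follows from (G).
\end{proof}

\begin{lem}\label{lem:lower}
We have $\iint\cE\leq C$, $u\geq-C$ for $t\geq T/2$, and $m(T)\geq c$.
\end{lem}

\begin{proof}
We take $\Phi(u)=u$ in \eqref{energy} and \eqref{flow}. For every $t$,
\begin{equation}\label{L1}
\int u(T)m(T)+c\iint\cE-C\leq\int u(0)m(0)\leq\int u(t)\varrho(t)+\frac{c}{2}\iint\cE+C .
\end{equation}
Since $c\leq\varrho(T)\leq C$, (G) implies $u(T)(m(T)-\varrho(T))\geq c\,u(T)^{-}-C$. So \eqref{L1} with $t=T$ gives $\int u(T)^{-}+\iint\cE\leq C$. As $m(T)\leq C$, \eqref{L1} then gives $\int u(t)\varrho(t)\geq-C$ for all $t$. Together with $u\leq C$, this shows that $\|u(t)\|_{L^{1}}\leq C$ for $t\geq T/4$.

Next, let $k\leq\min_{x}g(x,1)$ and $U=(k-u)^{+}$, so that $U(m-1)\leq0$ at $t=T$. By \eqref{energy}, \eqref{point} and \eqref{BV},
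\[
\frac{d}{dt}\int U(m-1)=\int_{\{u(t)<k\}}(P+u_{t})\geq c\int|DU|-C|\{u(t)<k\}| .
\]
Therefore, for every $s<T$,
\begin{equation}\label{DG2}
c\int_{s}^{T}\!\!\int|DU|\leq\int U(s)+C\,|\{u<k,\ t>s\}| .
\end{equation}
For $k_{*}\geq1$ large, set
\[
k_{j}=-k_{*}(2-2^{-j}),\qquad t_{j}=\frac{T}{2}-2^{-j-2}T,\qquad Y_{j}=\int_{t_{j}}^{T}\!\!\int(k_{j}-u)^{+}.
\]
Then $Y_{0}\leq C$ and $|\{u<k_{j+1},\,t>t_{j}\}|\leq2^{j+1}Y_{j}/k_{*}$. We average \eqref{DG2}, with $k=k_{j+1}$, over $s\in(t_{j},t_{j+1})$. The Sobolev inequality on $\TT\times(t_{j+1},T)$ then gives
\[
Y_{j+1}\leq C2^{j}Y_{j}\big(2^{j}Y_{j}/k_{*}\big)^{\frac{1}{d+1}} .
\]
If $k_{*}$ is a large enough constant, $Y_{j}\to0$. Hence $u\geq-2k_{*}$ for $t\geq T/2$, and $m(T)\geq c$ by (G).
\end{proof}

\subsection{Estimates for the space-time gradient}

Our approximate solutions will satisfy, for a smooth $m_{0}>0$ and $\eps>0$, the penalized initial condition
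\begin{equation}\tag{P}\label{pen}
\log m(x,0)=\log m_{0}(x)-\tanh(\eps u(x,0)).
\end{equation}
The next lemma gives an estimate away from the initial time for any regular solution, and a global one under \eqref{pen}.

\begin{lem}\label{lem:lip}
Let $(u,m)$ be a regular solution on $[t_{0},T]$ with $|u|\leq M$ and $u_{t}\geq-M$, and let $t_{1}\in(t_{0},T)$. Then $|D_{x}u|\leq C$ on $\TT\times[t_{1},T]$, where $C$ depends only on $M$, $t_{1}-t_{0}$, $T$, $g$ and the structural constants. If $t_{0}=0$ and \eqref{pen} holds, then $|D_{x}u|\leq C$ on $\overline{Q_{T}}$, where $C$ also depends on $\eps$ and $\|\log m_{0}\|_{C^{1}}$.
\end{lem}

\begin{proof}
Let $\omega$ be one of the concave functions $r^{1/2}$ and $r-\frac12r^{5/4}$ on $[0,1]$. In both cases $\omega(r)\geq r\omega'(r)$ and $\omega'\geq1/4$. Fix $t_{0}\leq t_{2}<\bar t\leq T$, and set $\Gamma=2M/(\bar t-t_{2})^{2}$. For $R$ large, consider
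\[
\Psi(x,y,t)=u(x,t)-u(y,t)-R\,\omega(|x-y|)-\Gamma(t-\bar t)^{2},\qquad|x-y|\leq1,\quad t_{2}\leq t\leq T .
\]
Suppose that $\Psi$ has a positive maximum at $(x,y,t)$. Put $r=|x-y|$ and $\Delta=u(x,t)-u(y,t)$. Then
\begin{equation}\label{Delta}
Rr/4+\Gamma(t-\bar t)^{2}\leq R\omega(r)+\Gamma(t-\bar t)^{2}<\Delta\leq2M .
\end{equation}
Thus $t>t_{2}$ and $0<r\leq8M/R<1$. With $\mathbf{e}=(x-y)/r$, we have
\[
D_{x}u(x,t)=D_{x}u(y,t)=p:=R\omega'(r)\mathbf{e},\qquad|p|\geq R/4,\qquad r|p|\leq\Delta .
\]
The subscripts $1$ and $2$ will denote values at $(x,t)$ and $(y,t)$, and $s_{i}$ denotes the value of $u_{t}$.

\textbf{Case 1:} $t=T$. Then $s_{1}\geq s_{2}$, so $\ell_{1}\leq\ell_{2}+Cr$ by \eqref{ell}. By (G), $m(T)$ takes values in a compact set determined by $M$. Since $g_{m}>0$, we get $\Delta=g(x,m_{1})-g(y,m_{2})\leq Cr$. This contradicts \eqref{Delta} for large $R$.

\textbf{Case 2:} $t<T$. Then $|s_{1}-s_{2}|=2\Gamma|t-\bar t|\leq C\sqrt{\Delta}\leq C$. By \eqref{ell}, $\ell$ varies by at most $C$ on the segment from $(x,p,s_{1})$ to $(y,p,s_{2})$. By \eqref{coef}, the values of $S$ and $\Lambda$ on this segment are comparable to those at $(x,t)$, which we denote simply by $S$ and $\Lambda$. Using \eqref{ell} and \eqref{coef} again,
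\begin{equation}\label{mismatch}
|v_{1}-v_{2}|+|\Sigma_{1}-\Sigma_{2}|\leq C\Lambda\zeta,\qquad\zeta:=r+\sqrt{\Delta}/S .
\end{equation}
The lower bound on $u_{t}$ gives $\log m=h-u_{t}\leq CS+M$. Hence $R/4\leq|p|=m^{a}|z|\leq Ce^{CS}$, and $S\geq c\log R$ for large $R$. In particular, $\zeta$ is small, $|z|\geq1$, and
\begin{equation}\label{LpS}
\Lambda|p|=\zz^{\gamma-1}|z|\geq cS .
\end{equation}

Let $X=D^{2}u(x,t)$ and $Y=D^{2}u(y,t)$, and write $X[\cdot]$, $Y[\cdot]$ for the associated quadratic forms. At the maximum point, for all $\xi_{1},\xi_{2}\in\RR^{d}$ and $\tau\in\RR$,
\begin{equation}\label{second}
X[(\xi_{1},\tau)]-Y[(\xi_{2},\tau)]\leq R\omega''(r)\,((\xi_{1}-\xi_{2})\cdot\mathbf{e})^{2}+\frac{|p|}{r}\,|(\xi_{1}-\xi_{2})^{\perp}|^{2}+2\Gamma\tau^{2},
\end{equation}
where $\perp$ is the projection orthogonal to $\mathbf{e}$. Choose an orthonormal basis $f_{1},\dots,f_{d}$ such that $\Sigma_{2}f_{1}=\lambda\mathbf{e}$ with $\lambda\geq c\Lambda$. We apply \eqref{second} to the following triples $(\xi_{1},\xi_{2},\tau)$:
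\[
(-v_{1},-v_{2},1),\qquad(\Sigma_{1}f_{1},-\Sigma_{2}f_{1},0),\qquad(\Sigma_{1}f_{j},\Sigma_{2}f_{j},0)\quad\text{for }j\geq2 .
\]
By \eqref{mismatch}, $\xi_{1}-\xi_{2}=2\lambda\mathbf{e}+O(\Lambda\zeta)$ for the second triple, and $\xi_{1}-\xi_{2}=O(\Lambda\zeta)$ for the others. The left sides add up to $\tr(A_{1}X)-\tr(A_{2}Y)=F_{2}-F_{1}\geq-C\Lambda S$. Since $\omega''<0$, we obtain
\[
c\Lambda^{2}R|\omega''(r)|\leq C\Lambda^{2}\zeta^{2}\frac{|p|}{r}+C\Lambda S+C .
\]
We multiply by $r/(\Lambda^{2}|p|)$, and use \eqref{LpS} and $r|p|\leq\Delta$. The result is
\begin{equation}\label{key}
\frac{r|\omega''(r)|}{\omega'(r)}\leq C\Big(r+\frac{\Delta}{S^{2}}\Big).
\end{equation}

We use \eqref{key} twice. First take $\omega=r^{1/2}$, $t_{2}=t_{0}$ and $\bar t\geq(t_{0}+t_{1})/2$. The left side of \eqref{key} is $1/2$, while the right side tends to $0$ as $R\to\infty$. So $\Psi\leq0$ for a large constant $R$. Setting $t=\bar t$, we get
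\[
|u(x,t)-u(y,t)|\leq C|x-y|^{1/2}\qquad\text{for }t\geq(t_{0}+t_{1})/2 .
\]
Next take $\omega=r-\frac12r^{5/4}$, $t_{2}=(t_{0}+t_{1})/2$ and $\bar t\geq t_{1}$. Now $\Delta\leq Cr^{1/2}$, and \eqref{key} gives $r^{1/4}\leq Cr^{1/2}$. This is impossible for large $R$, because $r\leq8M/R$. Hence $\Psi\leq0$ again, and $|D_{x}u(\bar t)|\leq R$.

Under \eqref{pen}, we repeat both steps with $\Gamma=0$ and $t_{2}=0$. The only new case is a maximum at $t=0$. There $s_{1}\leq s_{2}$, so $\ell_{1}-\ell_{2}\geq-Cr$, whereas \eqref{pen} gives $\ell_{1}-\ell_{2}\leq Cr-c\Delta$. Thus $\Delta\leq Cr$, which again contradicts \eqref{Delta}.
\end{proof}

For higher derivatives we use the classical theory, in the following form. Let $u$ solve an elliptic equation $\dv\mathbf{a}(X,Du)=0$, with a conormal boundary condition $\mathbf{a}\cdot\mathbf{n}=f(X,u)$, where $\mathbf{a}$ and $f$ are smooth. Then a bound on $\|u\|_{C^{1}}$ implies $C^{1,s}$ bounds for some $s>0$, both in the interior and up to the boundary \cite[Chapters 4 and 10]{LU}, \cite{Lie}. Bounds on all derivatives follow by differentiating in $x$, applying the Schauder estimates, and recovering $u_{tt}$ from the equation. Our problem has this form, with $\mathbf{a}=(B,-e^{\ell})$, and both the terminal condition and \eqref{pen} are conormal.

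We can now collect the a priori estimates.

\begin{thm}\label{thm:apriori}
Let $(u,m)$ be a regular solution on $[0,T]$ with $m(0)\in\cF(K,N)$. There is $\eps_{0}=\eps_{0}(a,\gamma)>0$ such that, for all $\tau>0$ and $k\in\mathbb{N}$,
\[
|u|+t|u_{t}|\leq C,\qquad\|B\|_{L^{1+\eps_{0}}(Q_{T})}\leq C,\qquad\|(u,\log m)\|_{C^{k}(\TT\times[\tau,T])}\leq C_{\tau,k}.
\]
The constants depend on $m(0)$ only through $K$ and $N$, and are uniform for $T$ in compact subsets of $(0,\infty)$.
\end{thm}

\begin{proof}
Let $w=tu_{t}-u+qt$. By Lemma \ref{lem:upper} and \eqref{point}, $u_{t}(T)\geq-C$, and so $w\geq-C$ at $t=0$ and at $t=T$. By Lemma \ref{lem:w}, $w\geq-C$ everywhere. Lemma \ref{lem:lower} then gives $|u|\leq C$ and $u_{t}\geq-C$ for $t\geq T/2$. Hence $|D_{x}u(T)|\leq C$, by Lemma \ref{lem:lip}.

Since $m(T)\geq c$, it follows that $u_{t}(T)\leq C$ and $w(T)\leq C$. By Lemma \ref{lem:w}, $w\leq C_{1}$ everywhere. Consequently $(u+C_{1})/t$ is non-increasing in $t$, and comparison with $t=T$ gives $u\geq-C$ in $\overline{Q_{T}}$. Together with $|w|\leq C$, this proves the first estimate.

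Lemma \ref{lem:lip} now bounds $Du$ for $t\geq\tau/2$. We apply the interior regularity estimates near $t=\tau$, and then the boundary estimates on $\TT\times[\tau,T]$. This gives the third estimate.

Finally, \eqref{point} gives $\iint S\leq C$, because $u$ is bounded and $\log m\leq m$. It also gives $|B|^{1+\eps_{0}}\leq C(1+m)S$ for small $\eps_{0}$. The second estimate thus follows from Lemma \ref{lem:lower}.
\end{proof}

\subsection{Classical solutions}

We first solve the penalized problem, by the method of continuity, as in \cite{Mu2}.

\begin{lem}\label{lem:pen}
For every smooth $m_{0}>0$ and every $\eps>0$, there is a regular solution on $[0,T]$ that satisfies \eqref{pen}.
\end{lem}

\begin{proof}
For $\theta\in[0,1]$, consider the data
\begin{gather*}
h^{\theta}=\theta h+(1-\theta)h(0,\cdot),\qquad b^{\theta}=\theta b+(1-\theta)b(0,\cdot),\\
g^{\theta}=\theta g+(1-\theta)\log m,\qquad m_{0}^{\theta}=\theta m_{0}+1-\theta .
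\end{gather*}
The assumptions are stable under convex combinations, so they hold uniformly in $\theta$. For $\theta=0$, there is a solution with $\log m$ equal to a constant $\ell_{0}$ and $u=\ell_{0}+(T-t)(\ell_{0}-h(0,0))$. Indeed, \eqref{pen} reduces to a scalar equation for $\ell_{0}$, which has a root.

The set of $\theta$ for which there is a solution is closed. To see this, note that \eqref{pen} bounds $m(0)$ above and below, so $|u|\leq C$ by Theorem \ref{thm:apriori}. By \eqref{point}, $u_{t}\geq-C$ at $t=0$ and $t=T$, and hence everywhere, by Lemma \ref{lem:w}. Lemma \ref{lem:lip} gives $|D_{x}u|\leq C$ on $\overline{Q_{T}}$. Then $u_{t}\leq C$ at $t=0$ and $t=T$, and hence everywhere. So all derivatives of $u$ are bounded, uniformly in $\theta$.

The set is also open. The linearization of \eqref{Q} is an elliptic operator with no zeroth order term. The linearized boundary operators are, up to positive factors,
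\begin{align*}
&-\phi_{t}+D_{p}H\cdot D_{x}\phi+\eps\chi\tanh'(\eps u)\,\phi&&\text{at }t=0,\\
&\phi_{t}-D_{p}H\cdot D_{x}\phi+\frac{\chi}{mg_{m}}\,\phi&&\text{at }t=T .
\end{align*}
They are oblique, with positive zeroth order coefficients. The linearized problem is therefore uniquely solvable in $C^{2,s}$ \cite[Theorem 6.31]{GT}, and the implicit function theorem applies. The resulting solutions are smooth by elliptic regularity.
\end{proof}

The uniqueness statement requires no condition on $\mu$.

\begin{prop}\label{prop:uniq}
For any $\mu$, there is at most one classical solution of \eqref{emfg} with $u$ bounded.
\end{prop}

\begin{proof}
Let $(u_{1},m_{1})$ and $(u_{2},m_{2})$ be two such solutions. For $i,j\in\{1,2\}$, define
\[
G_{ij}(s,t)=\int u_{i}(s)m_{j}(t),\qquad G_{ij}(s,0)=\int u_{i}(s)\,d\mu .
\]
These functions are bounded and continuous on $(0,T]\times[0,T]$. By \eqref{energy} and \eqref{point}, $\iint\cE_{i}<\infty$, and the limit $I_{i}=\lim_{t\to0}G_{ii}(t,t)$ exists.

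We claim that there is a function $\varpi$, with $\varpi(0^{+})=0$, that has the following property. Along any segment in $(0,\tau]\times[0,\tau]$ with direction $(1,1)$ or $(1,-1)$, traveled with $s$ increasing, $G_{ij}$ decreases by at most $\varpi(\tau)$.

To prove this, parametrize the segment by $s$, so that $t'=\pm1$. By continuity, we may assume that $t>0$ on the segment. Quantities with index $i$ are evaluated at time $s$, and those with index $j$ at time $t$. For $\lambda>0$, \eqref{point} and Young's inequality give
\begin{align*}
m_{j}\partial_{t}u_{i}&\geq C_{0}^{-1}m_{j}S_{i}-C_{0}m_{j}-m_{j}\log m_{i}\geq C_{0}^{-1}m_{j}S_{i}-C(\cE_{i}+\cE_{j}),\\
|B_{j}||D_{x}u_{i}|&\leq Cm_{j}^{1-a}m_{i}^{a}\,S_{j}^{1-1/\gamma}S_{i}^{1/\gamma}\leq\lambda(m_{j}S_{i}+m_{i}S_{j})+C_{\lambda}(\cE_{i}+\cE_{j}).
\end{align*}
Set $X=\int m_{j}S_{i}$, $Y=\int m_{i}S_{j}$ and $Z=\int(\cE_{i}+\cE_{j})$. These inequalities, and the ones with $i$ and $j$ exchanged, imply
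\begin{align*}
\frac{d}{ds}G_{ij}(s,t)&\geq C_{0}^{-1}X-\lambda(X+Y)-C_{\lambda}Z,\\
t'\,\frac{d}{ds}G_{ji}(t,s)&\geq C_{0}^{-1}Y-\lambda(X+Y)-C_{\lambda}Z .
\end{align*}
We add them, with $\lambda=1/(4C_{0})$, and integrate. Since $G_{ij}$ and $G_{ji}$ are bounded, we get $\int(X+Y)\,ds\leq C$, uniformly over all segments. The first inequality, now with $\lambda$ arbitrary, proves the claim with
\[
\varpi(\tau)=\inf_{\lambda>0}\Big(C\lambda+2C_{\lambda}\int_{0}^{\tau}\!\!\int(\cE_{1}+\cE_{2})\Big).
\]

For $0<\eps<t<T/2$, two applications of the claim give
\[
G_{ii}(\tfrac{\eps}{2},\tfrac{\eps}{2})-\varpi(\eps)\leq G_{ii}(\eps,0)=G_{ij}(\eps,0)\leq G_{ij}(\eps+t,t)+\varpi(2t).
\]
Letting $\eps\to0$, we find $I_{i}\leq G_{ij}(t,t)+\varpi(2t)$. Therefore
\[
\limsup_{t\to0}\int(u_{1}(t)-u_{2}(t))(m_{1}(t)-m_{2}(t))\leq0 .
\]
We conclude with the Lasry--Lions argument. The last integral is non-negative at $t=T$, and its time derivative is $-\int\cD$, with $\cD$ as in \eqref{D}. Hence $\cD\equiv0$, so $m_{1}=m_{2}$ and $D_{x}u_{1}=D_{x}u_{2}$. The first equation and the terminal condition then give $u_{1}=u_{2}$.
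\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Let $\eps_{n}\to0$. Let $m_{0,n}\rightharpoonup\mu$ be smooth positive functions in a fixed class $\cF(K',N)$, for instance $m_{0,n}=\eta_{1/n}*\mu+\eps_{n}$. Let $(u_{n},m_{n})$ be the corresponding solutions from Lemma \ref{lem:pen}. Since $e^{-1}\leq m_{n}(0)/m_{0,n}\leq e$, Theorem \ref{thm:apriori} applies with constants independent of $n$. In particular $|u_{n}|\leq C$, so that $m_{n}(0)/m_{0,n}\to1$ uniformly, by \eqref{pen}.

A subsequence converges in $C^{\infty}(\TT\times[\tau,T])$, for every $\tau>0$. The limit $(u,m)$ satisfies the equations, the terminal condition and the bounds of Theorem \ref{thm:apriori}. For smooth $\varphi$, the bound on $B_{n}$ gives
\[
\Big|\int\varphi\,(m_{n}(t)-m_{n}(0))\Big|\leq C\|D_{x}\varphi\|_{\infty}\,t^{\eps_{0}/(1+\eps_{0})}.
\]
Hence $m(t)\rightharpoonup\mu$ as $t\to0$. The bound $m\geq e^{-C/t}$ follows from \eqref{point} and $u_{t}\leq C/t$. Uniqueness is Proposition \ref{prop:uniq}, which also shows that the whole sequence converges.
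\end{proof}

\section{Concentrated initial measures}

\subsection{The necessary condition}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Let $(u,m)$ be a classical solution. In this proof, the constants may depend on $(u,m)$. For $t_{0}\in(0,T)$, Lemma \ref{lem:w} on $[t_{0},T]$ gives $-u(t_{0})\leq\max w(T)\leq C$, with $C$ independent of $t_{0}$. So $u$ is bounded below, and we set $\tilde u=u-\inf u\geq0$. Let
\[
W(x)=C_{1}+\int_{0}^{T}\log^{+}m(x,t)\,dt .
\]
If $C_{1}\geq1$ is large, integrating the last inequality of \eqref{point} in time yields
\begin{equation}\label{W1}
\tilde u\leq W,\qquad\int_{0}^{T}S\,dt\leq CW .
\end{equation}
By Jensen's inequality and conservation of mass, $\int e^{W/T}\leq C$. Now let $E\subset\TT$, and distinguish whether $W$ exceeds $2T\log(2/|E|)$. This gives
\begin{equation}\label{W2}
\int_{E}W^{j}\leq C_{j}|E|\log^{j}(2/|E|)\qquad\text{for all }j\geq0 .
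\end{equation}

For $k\geq1$, we use \eqref{energy} with $\Phi=k/(k+\tilde u)\in(0,1]$. This is a decreasing function of $u$, and $k(k+W)^{-2}\leq|\Phi'|\leq1$. For $\psi\geq0$ and $\tau>0$, we obtain
\begin{equation}\label{cacc}
c\int_{\tau}^{T}\!\!\int|\Phi'|\cE\psi\leq C\int\psi+\mathcal{I}_{\tau},\qquad\mathcal{I}_{\tau}:=\int_{\tau}^{T}\!\!\int|B||D_{x}\psi| .
\end{equation}
It suffices to prove \eqref{nec} for $r\leq1/8$. Take $k=|\log r|$ and $\psi=\varphi^{q}$, where $0\leq\varphi\leq1$ equals $1$ on $\cB_{r}(x)$, vanishes outside $\cB_{2r}(x)$, and satisfies $|D_{x}\varphi|\leq2/r$. By \eqref{point} and Young's inequality,
\[
|B||D_{x}\psi|\leq C(\psi mS)^{1-a}S^{a}|D_{x}\varphi|\leq\delta|\Phi'|\cE\psi+C_{\delta}|\Phi'|^{1-q}S|D_{x}\varphi|^{q}.
\]
We integrate this, and use \eqref{cacc} with $\delta$ small. By \eqref{W1} and \eqref{W2},
\[
\mathcal{I}_{\tau}\leq Cr^{d}+Cr^{-q}k^{1-q}\int_{\cB_{2r}(x)}(k+W)^{2q-2}W\leq Cr^{d-q}|\log r|^{q}.
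\]
Since $\int\psi\,m(\tau)\leq\int\psi\,m(T)+\mathcal{I}_{\tau}$, letting $\tau\to0$ proves \eqref{nec}.

Suppose now that $q=d\geq\gamma$, so that $d\geq2$ and $a\leq1/\gamma$. We show that $\mu(\{0\})=0$. Taking $\psi\equiv1$ in \eqref{cacc} gives $\iint|\Phi'|\cE\leq C$, uniformly in $k$. For $k$ large, let
\[
\varphi_{k}(x)=\min\big(1,(k^{-1}\log(1/|x|)-1)^{+}\big).
\]
Its gradient has length $(k|x|)^{-1}$ on the annulus $e^{-2k}<|x|<e^{-k}$, and vanishes elsewhere. Applying \eqref{W2} on the $O(k)$ dyadic shells that cover this annulus, we find
\[
\int W|D_{x}\varphi_{k}|\leq Ce^{-k},\qquad\int k^{1-d}(k+W)^{2d-2}|D_{x}\varphi_{k}|^{d}\leq C .
\]
Where $\log m\leq k/2$, we have $|B|\leq Ce^{k/2}S$. Where $\log m>k/2$, we have
\[
|B|\leq C\cE^{1-a}(S+\log m)^{a-1/\gamma}\leq C\cE^{1-a}.
\]
By \eqref{W1} and H\"older's inequality, for every $t\in(0,T]$,
\[
\int_{0}^{t}\!\!\int|B||D_{x}\varphi_{k}|\leq Ce^{-k/2}+C\Big(\iint|\Phi'|\cE\Big)^{1-a}\Big(\int_{0}^{t}\!\!\int|\Phi'|^{1-d}|D_{x}\varphi_{k}|^{d}\Big)^{a}\leq Ce^{-k/2}+Ct^{a}.
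\]
Thus $\mu(\{0\})\leq\int\varphi_{k}m(t)+Ce^{-k/2}+Ct^{a}$. We let $k\to\infty$, and then $t\to0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
If $q>d$, all probability measures belong to a single class $\cF(K,N)$, so existence follows from Theorem \ref{thm:main}(i). Any classical solution is regular on $[t_{0},T]$ for $t_{0}>0$, and $m(t_{0})$ is a probability density. Theorem \ref{thm:apriori} therefore bounds $u$ independently of $t_{0}\leq T/2$, and Proposition \ref{prop:uniq} gives uniqueness. The bounds of Theorem \ref{thm:apriori} are uniform in $\mu$. So the compactness argument in the proof of Theorem \ref{thm:main}(i), together with uniqueness, gives continuous dependence.

For \eqref{model}, we have $\gamma=2$ and $q=2/\alpha>1$. If $q<d$, a Dirac mass violates \eqref{nec}. If $q=d$, then $d\geq2=\gamma$, and a Dirac mass is excluded by the last part of Theorem \ref{thm:main}(ii).
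\end{proof}

\subsection{Gridlock}

In this subsection we assume that $|g|\leq C_{0}(1+|\log m|)$. The key estimate is a bound on the flux that depends on the initial datum only through its mass.

\begin{lem}\label{lem:flux}
Let $(u,m)$ be a regular solution on $[0,T]$ with $\int m(0)\leq K$, and let $1\leq\kappa<q/(q-1)$. Then, with $\eps_{0}=\eps_{0}(a,\gamma)>0$ small and $C$ independent of the solution,
\[
\Big\|\int_{0}^{T}|B|\,dt\Big\|_{L^{\kappa}(\TT)}+\|B\|_{L^{1+\eps_{0}}(Q_{T})}+\|u^{+}\|_{L^{1}(Q_{T})}\leq C .
\]
\end{lem}

\begin{proof}
Let $W=1+\log^{+}m(T)+\int_{0}^{T}\log^{+}m\,dt$. By conservation of mass, $W$ is bounded in $L^{j}(\TT)$ for every finite $j$. By \eqref{point} and the growth of $g$, we have $u\leq CW$, which gives the bound on $u^{+}$.

Taking $\Phi=(1+u^{+})^{-1}$ and $\psi\equiv1$ in \eqref{energy}, we get $\iint_{\{u>0\}}mS(1+u)^{-2}\leq C$. For the negative values of $u$, let $\zeta(t)=C_{0}+T-t$ and $\tilde m=me^{-u/\zeta}$. Then
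\[
\frac{d}{dt}\int\tilde m=\frac{1}{\zeta}\int\tilde m\,(L+\log\tilde m)\geq c\int\tilde mS-C .
\]
The growth and monotonicity of $g$ give $\tilde m(T)\leq e(1+m(T))$, so $\iint\tilde mS\leq C$. Set $\Omega=e^{u^{-}/(C_{0}+T)}(1+u^{+})^{-2}$. We have shown that
\[
X:=\int_{0}^{T}mS\,\Omega\,dt\qquad\text{is bounded in }L^{1}(\TT).
\]

Next, fix $\delta>0$. We multiply the last inequality of \eqref{point} by $e^{-\delta u^{-}}$ and integrate in time. The function $e^{-\delta u^{-}}$ has a primitive with values in $[0,\delta^{-1}+u^{+}]$. Hence
\[
\int_{0}^{T}Se^{-\delta u^{-}}dt\leq C_{\delta}W .
\]
For $0<\theta<1$, H\"older's inequality in time now yields
\[
\int_{0}^{T}m^{\theta}S\,dt\leq X^{\theta}\Big(\int_{0}^{T}S\,\Omega^{-\theta/(1-\theta)}dt\Big)^{1-\theta}\leq C_{\theta}X^{\theta}W^{1+\theta}.
\]
The right side is bounded in $L^{\kappa}(\TT)$ whenever $\kappa\theta<1$. Since $|B|\leq Cm^{1-a}S$, the choice $\theta=1-a$ gives the first bound. For small $\eps_{0}$, we have $|B|^{1+\eps_{0}}\leq Cm^{\theta}S$ with $\theta=(1-a)(1+\eps_{0})<1$. This gives the second bound.
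\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:grid}]
\textbf{Step 1: reduction to regular solutions.} Fix $n$. By the proof of Theorem \ref{thm:main}(i), $(u_{n},m_{n})$ is the limit, as $\eps\to0$, of the solutions of \eqref{pen} with $m_{0}=\eta_{1/n}*\mu+\eps$. Their initial densities converge uniformly to $\eta_{1/n}*\mu$. We choose $\eps=\eps_{n}\leq1/n$ so small that the error in the density is at most $1/n$, both at $t=0$ and for $t\geq1/n$. It suffices to prove the theorem for these penalized solutions, which we still call $(u_{n},m_{n})$. Lemma \ref{lem:flux} applies to them uniformly in $n$.

Let $E$ be the compact set carrying $\mu_{2}$. Choose $\kappa'>q$ with $\dim E<d-\kappa'$, and let $\kappa<q/(q-1)$ be its conjugate exponent. We cover $E$ by finitely many balls with $\sum r_{i}^{d-\kappa'}$ small, and take the maximum of the associated cut-off functions. This produces Lipschitz functions $\psi_{j}$ such that
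\[
0\leq\psi_{j}\leq1,\qquad\psi_{j}=1\text{ near }E,\qquad\delta_{j}:=\|\psi_{j}\|_{W^{1,\kappa'}(\TT)}\to0 .
\]

\textbf{Step 2: the case $\mu_{1}=0$.} For fixed $j$, we have $\int(1-\psi_{j})m_{n}(0)\to0$. Let $\varphi$ be smooth. The continuity equation and Lemma \ref{lem:flux} give
\[
\limsup_{n\to\infty}\int(1-\psi_{j})m_{n}(t)\leq C\delta_{j},\qquad\Big|\int\varphi\psi_{j}\,(m_{n}(t)-m_{n}(0))\Big|\leq C_{\varphi}\delta_{j}.
\]
Letting $n\to\infty$ and then $j\to\infty$, we obtain $m_{n}(t)\rightharpoonup\mu_{2}$.

\textbf{Step 3: comparison when $\mu_{1}\neq0$.} Let $(\bar u_{n},\bar m_{n})$ solve \eqref{pen} with $\eps=\eps_{n}$ and $m_{0}=\eta_{1/n}*\mu_{1}+\eps_{n}$. By the proof of Theorem \ref{thm:main}(i), $|\bar u_{n}|\leq C$ and $\|\bar m_{n}(0)-\eta_{1/n}*\mu_{1}\|_{L^{1}}\to0$. Moreover, $(\bar u_{n},\bar m_{n})$ converges smoothly, for $t>0$, to the solution $(u,m)$ with datum $\mu_{1}$.

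We claim that $\bar u_{n}\leq u_{n}$. The difference $\bar u_{n}-u_{n}$ solves a linear elliptic equation with no zeroth order term. So a positive maximum would be attained at $t=0$ or $t=T$, at a point where the space gradients agree. At $t=T$, the terminal condition would give $\bar m_{n}>m_{n}$, and hence $\partial_{t}(\bar u_{n}-u_{n})<0$. At $t=0$, \eqref{pen} would give $\bar m_{n}<m_{n}$, and hence $\partial_{t}(\bar u_{n}-u_{n})>0$. Both are impossible at a maximum. By Lemma \ref{lem:flux}, we also have $|\{u_{n}-\bar u_{n}\geq k\}|\leq C/k$ for $k>0$.

\textbf{Step 4: convergence of the fluxes.} Let $\cD_{n}\geq0$ be the quantity \eqref{D} for these two solutions, and let $\phi=\min(u_{n}-\bar u_{n},k)\in[0,k]$. Then
\[
\frac{d}{dt}\int(1-\psi_{j})\,\phi\,(m_{n}-\bar m_{n})=-\int_{\{u_{n}-\bar u_{n}<k\}}(1-\psi_{j})\cD_{n}+\int\phi\,(B_{n}-\bar B_{n})\cdot D_{x}\psi_{j}.
\]
The integral on the left is non-negative at $t=T$. At $t=0$ it tends to $0$ as $n\to\infty$, because $\psi_{j}=1$ on the support of $\eta_{1/n}*\mu_{2}$ for large $n$. By Lemma \ref{lem:flux},
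\[
\limsup_{n\to\infty}\iint_{\{u_{n}-\bar u_{n}<k\}}(1-\psi_{j})\cD_{n}\leq Ck\delta_{j}.
\]
Consequently, for every $\lambda>0$,
\[
\limsup_{n\to\infty}|\{\cD_{n}>\lambda\}|\leq\frac{C}{k}+T\,|\{\psi_{j}>\tfrac12\}|+\frac{Ck\delta_{j}}{\lambda}.
\]
Letting $j\to\infty$ and then $k\to\infty$, we see that $\cD_{n}\to0$ in measure. For $t\geq\tau>0$, the states $(D_{x}\bar u_{n},\bar m_{n})$ stay in a compact subset of $\RR^{d}\times(0,\infty)$. By the remark after \eqref{D}, $(D_{x}u_{n},m_{n})\to(D_{x}u,m)$ in measure on $Q_{T}$. Since $B_{n}$ is bounded in $L^{1+\eps_{0}}(Q_{T})$, it follows that $B_{n}\to B:=B(x,D_{x}u,m)$ in $L^{1}(Q_{T})$.

Finally, for smooth $\varphi$ and $t\in(0,T]$,
\begin{align*}
\int\varphi\,m_{n}(t)&=\int\varphi\,m_{n}(0)-\int_{0}^{t}\!\!\int B_{n}\cdot D_{x}\varphi\\
&\longrightarrow\int\varphi\,d\mu-\int_{0}^{t}\!\!\int B\cdot D_{x}\varphi=\int\varphi\,m(t)+\int\varphi\,d\mu_{2},
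\end{align*}
which is the assertion of the theorem.
\end{proof}

\end{document}
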